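# A DICHOTOMY IN SET OPTIMIZATION WITH RESPECT TO CONTINUOUS VARIABLE DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable lower set less relation in a real normed space, for a continuous domination structure whose values are closed, convex, pointed cones with nonempty interior. We prove that all continuous compact-valued problems on compact metric spaces have minimal solutions if and only if the structure is transitive. If transitivity fails anywhere, the set relation is universal: every closed reflexive relation on a separable metric space is induced by a Lipschitz compact-valued objective map. In Banach spaces, for cones with a common interior ball, we also prove that the generic continuous problem with relatively compact range on a complete metric space is solvable and well-posed at each minimal solution if and only if the structure is acyclic. Finally, we draw consequences for uncertain vector optimization.

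*2020 Mathematics Subject Classification.* 90C29, 49J53, 49K40, 54C60.

*Key words and phrases.* Set optimization, variable domination structures, transitivity, existence, well-posedness.

## 1. Introduction

In the set approach of Kuroiwa [9], decisions are compared through a relation between their sets of outcomes. For a fixed convex cone, the lower set less relation is a preorder and there is a well-developed existence theory, see [7]. A variable domination structure replaces the fixed cone by a cone $\mathcal K(y)$ depending on the outcome $y$, see [3, 15]. Eichfelder and Pilecka [4] combined the two ideas. Köbis, Le, Tammer and Yao [8] then introduced a scalarizing functional for the resulting relation, characterized minimal solutions by monotone functionals, and studied well-posedness. Their main theorems assume that

$$\mathcal K(y+d)\subseteq \mathcal K(y)\qquad\text{for all } y\in Y,\ d\in\mathcal K(y). \tag{1.1}$$

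For closed convex cones this says that domination between points is transitive.

Condition (1.1) is restrictive. It excludes, for example, every nonconstant structure that agrees with a fixed cone outside a bounded set. In vector optimization it is dispensable: if one continuous linear functional is strictly positive on all the cones, then its minimizers over a compact set are nondominated (see [3]). One would therefore like to know which weaker conditions support set optimization. Gutiérrez, Huerga, Köbis and Tammer [6] characterize solutions by scalarization for arbitrary binary relations, and Bergstrom [1], Walker [14] and Quartieri [11] give existence criteria for abstract relations. These results do not tell which cone maps yield solvable set optimization problems, and we know of no earlier answer to this question.

We answer it for continuous maps $\mathcal K$ whose values are closed, convex, pointed cones with nonempty interior, in any real normed space. Exactly one of the following holds (Theorems 4.3 and 4.4).

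- Condition (1.1) is satisfied, and every continuous compact-valued problem on a compact metric space has a minimal solution.
- Every closed reflexive relation on a separable metric space has the form $F(x)\preceq F(x')$ for a Lipschitz compact-valued map $F$. Moreover, there are three sets of at most five points each among which none is minimal.

The first alternative is classical. The new statement is that *every* violation of (1.1) forces the second. Thus, in this class, no weaker condition on $\mathcal K$ can give a Weierstrass theorem or a strictly monotone scalarization for compact sets. Examples show that neither continuity nor pointedness can be omitted.

We then determine what survives without transitivity. Suppose that $Y$ is complete and that the cones have a common interior ball. Among continuous problems with relatively compact range, the generic one is solvable and well-posed at all its minimal solutions exactly when $\mathcal K$ is acyclic (Theorem 5.2). For earlier genericity results with a fixed cone, see [12].

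The main work is geometric. We show that a single violation of transitivity produces infinitely many violations that do not interfere with each other. Each of them then encodes one piece of a prescribed relation. This last idea is borrowed from McGarvey's construction of voting paradoxes [10].

Section 2 fixes the setting, and Section 3 contains the geometric argument. The dichotomy is proved in Section 4. Sections 5 and 6 treat generic well-posedness and uncertain optimization.

## 2. Preliminaries

Let $Y\neq\{0\}$ be a real normed space, and let $\mathcal C(Y)$ be the space of its nonempty compact subsets with the Hausdorff metric. For $\mathcal K:Y\rightrightarrows Y$ we write

$$y\le z\iff z-y\in\mathcal K(y),\qquad y\ll z\iff z-y\in\operatorname{int}\mathcal K(y).$$

If $y\le z$, we say that $y$ *dominates* $z$. Except in Example 4.7, the following is assumed throughout.

**Assumption (R).**

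- (R1) Each $\mathcal K(y)$ is a closed, convex, pointed cone with nonempty interior.
- (R2) The set $\{(y,d)\mid d\in\mathcal K(y)\}$ is closed, and the set $\{(y,d)\mid d\in\operatorname{int}\mathcal K(y)\}$ is open.

Condition (R2) is our notion of continuity. It says that $\ll$ and $\not\le$ are open relations, and we use this without further comment. Assumption (R) holds, for instance, for the Bishop–Phelps cones $\{d\mid \|d\|\le \ell(y)(d)\}$ when $\ell:Y\to Y^*$ is continuous and $\|\ell(y)\|>1$.

**Definition 2.1** ([4, 8]). For $A\subseteq Y$, put $\mathcal K(A):=\bigcup_{a\in A}(a+\mathcal K(a))$. The *variable lower set less relation* is

$$A\preceq B\iff B\subseteq\mathcal K(A).$$

We write $A\prec B$ if $A\preceq B$ and $B\not\preceq A$. A member $\bar A$ of a family is *minimal* if no member satisfies $A\prec\bar A$.

The relation $\preceq$ is reflexive. By (R2), it is closed in $\mathcal C(Y)\times\mathcal C(Y)$, and $\mathcal K(A)$ is closed for compact $A$. Given a metric space $(S,d_S)$ and $F:S\to\mathcal C(Y)$, we consider

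$$\text{(P)}\qquad \mathcal K-\min_{x\in S}F(x).$$

**Definition 2.2.** A point $\bar x\in S$ is a *minimal solution* of (P) if $F(\bar x)$ is minimal among the values of $F$. It is a *strictly minimal solution* if $F(x)\preceq F(\bar x)$ implies $x=\bar x$.

We call $\mathcal K$ *transitive* if $\le$ is transitive. In that case $\preceq$ is transitive too. Transitivity is equivalent to (1.1), see [3]. Indeed, if $\le$ is transitive, $d\in\mathcal K(y)$ and $e\in\mathcal K(y+d)$, then $d+te\in\mathcal K(y)$ for all $t>0$, so $e\in\mathcal K(y)$. The converse follows from convexity.

We use two classical theorems. By *invariance of domain*, a continuous injection from an open subset of $\mathbb R^2$ into $\mathbb R^2$ has open image. By *Straszewicz's theorem* [13, Theorem 18.6], the exposed points of a compact convex set in finite dimensions are dense among its extreme points. Applied to a compact base, this gives the same statement for the rays of a closed, convex, pointed cone.

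## 3. Nontransitive domination structures

### 3.1. Critical triples

**Definition 3.1.**

(a) A triple $(p,a,b)\in Y^3$ is *critical* if $p\ll a$, $\ b-a\in\partial\mathcal K(a)$ and $p\not\le b$. The set of critical triples is denoted by $\mathcal T$.

(b) Two triples $(p,a,b)$ and $(p',a',b')$ in $Y^3$ are *independent* if none of $p,a,b$ dominates $b'$ and none of $p',a',b'$ dominates $b$.

(c) An *independent sequence* is a convergent sequence $T_i\to T_\infty$ in $\operatorname{cl}\mathcal T$ such that $T_i$ and $T_j$ are independent whenever $1\le i<j\le\infty$.

Independence is an open condition. The aim of this section is the following result.

**Theorem 3.2.** *If $\mathcal K$ satisfies (R) and is not transitive, then an independent sequence exists.*

If $\dim Y=1$, then (R) forces $\mathcal K$ to be constant. We treat $\dim Y\ge3$ and $\dim Y=2$ separately, after two lemmas.

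**Lemma 3.3.** *Let $p\le a\le b$ and $p\not\le b$, and let $V$ be an open convex set containing these points. Then there are $a',a'',b'\in V$ such that $p\ll a'\ll b'$ and $(p,a'',b')$ is critical.*

*Proof.* Each cone is the closure of its interior. So we can move $b$ slightly to $b'$ with $a\ll b'$ and $p\not\le b'$, and then move $a$ slightly to $a'$ with $p\ll a'\ll b'$. The disjoint open sets $\{y\mid y\not\le b'\}$ and $\{y\mid y\ll b'\}$ contain $p$ and $a'$, respectively. Hence some $a''$ in the open segment $(p,a')$ belongs to neither. Since $p\ll a''$, the triple $(p,a'',b')$ is critical. □

**Lemma 3.4.** *Let $E\subseteq Y$ be a finite-dimensional subspace and $\emptyset\ne\mathcal E\subseteq E^3\cap\operatorname{cl}\mathcal T$. If each neighborhood of each member of $\mathcal E$ contains two independent members of $\mathcal E$, then an independent sequence exists.*

*Proof.* Start with a closed ball $Q_0\subseteq E^3$ centered at a member of $\mathcal E$. Given $Q_{i-1}$, choose independent $T_i,T_i'\in\mathcal E$ in its interior. Then choose a closed ball $Q_i\subseteq Q_{i-1}$ centered at $T_i'$, of radius at most $1/i$, all of whose elements are independent of $T_i$. The balls shrink to a point $T_\infty$, and $T_j\in Q_i$ for $i<j\le\infty$. □

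### 3.2. Spaces of dimension at least three

In the next lemma, a *chain* is a subset of $\mathbb R^2$ that is totally ordered by the componentwise order.

**Lemma 3.5.** *Let $U\subseteq\mathbb R^2$ be nonempty and open, let $h:U\to\mathbb R^2$ be continuous, and put $g_r(u):=u+rh(u)$. If $r_0<r_1$, then $g_r(U)$ fails to be a chain for some $r\in\{r_0,r_1,(r_0+r_1)/2\}$.*

*Proof.* Suppose that all three images are chains. Put $\sigma(v):=v_1+v_2$. On a chain we have $|\sigma(v)-\sigma(v')|=\|v-v'\|_1$. Thus, for $j=0,1$, the restriction of $\sigma$ to $g_{r_j}(U)$ has a continuous inverse $\gamma_j$. Define $s=(s_0,s_1):U\to\mathbb R^2$ by $s_j:=\sigma\circ g_{r_j}$. Then

$$u=\frac{r_1\gamma_0(s_0(u))-r_0\gamma_1(s_1(u))}{r_1-r_0}\qquad(u\in U). \tag{3.1}$$

Hence $s$ is injective. By invariance of domain, $s(U)$ contains an open square $I_0\times I_1$.

For $(t_0,t_1)\in I_0\times I_1$, the point $\frac12(\gamma_0(t_0)+\gamma_1(t_1))$ lies in the third chain, and its coordinate sum is $\frac12(t_0+t_1)$. It therefore depends only on $t_0+t_1$. Consequently,

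$$\gamma_0(t_0+\delta)-\gamma_0(t_0)=\gamma_1(t_1+\delta)-\gamma_1(t_1)$$

whenever $t_j,t_j+\delta\in I_j$. So the increments of $\gamma_j$ on $I_j$ depend only on $\delta$. By continuity, $\gamma_0$ and $\gamma_1$ are affine there, with the same derivative. By (3.1), the nonempty open set $s^{-1}(I_0\times I_1)$ lies in a line, which is impossible. □

*Proof of Theorem 3.2 for $\dim Y\ge3$.* By Lemma 3.3, there are $p\ll a_0\ll b_0$ with $p\not\le b_0$. Choose a subspace $E$ containing these points, with $3\le\dim E<\infty$, and write $\mathcal K_E(y):=\mathcal K(y)\cap E$. Let $\mathcal E$ consist of the triples $(p,a,b)\in E^3$, with this fixed $p$, such that

- $p\ll a$, $\ p\not\le b$ and $E\cap\operatorname{int}\mathcal K(a)\neq\emptyset$;
- $b-a$ generates an extreme ray of $\mathcal K_E(a)$.

All these triples are critical. The vector $b_0-a_0$ belongs to $\mathcal K_E(a_0)$ but not to $\mathcal K(p)$. Hence some generator $e$ of an extreme ray of $\mathcal K_E(a_0)$ is not in $\mathcal K(p)$, and $(p,a_0,a_0+te)\in\mathcal E$ for large $t$. Thus $\mathcal E\ne\emptyset$.

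We verify the hypothesis of Lemma 3.4 at $(p,a,b)\in\mathcal E$. By Straszewicz's theorem, we may assume that $d:=b-a$ generates an exposed ray. So there is $\mu\in E^*$ with $\mu(d)=0$ and $\mu<0$ on $\mathcal K_E(a)\setminus\mathbb R_+d$.

*Step 1: a hyperplane of incomparable points.* The functionals that are positive on $\mathcal K_E(b)\setminus\{0\}$ form a nonempty open subset of $E^*$. Choose one that does not vanish at $d$, and multiply it by a nonzero number to obtain $\lambda$ with $\lambda(d)=1$. Then $H:=\ker\lambda$ meets $\mathcal K(b)$ only at $0$. By (R2) and compactness of the unit sphere of $H$, the same holds for $\mathcal K(y)$ when $y$ is near $b$. Therefore,

$$\text{distinct points of $E$ near $b$ with the same value of $\lambda$ are incomparable.} \tag{3.2}$$

*Step 2: extreme rays near $d$.* For $u\in H$, put $D(u):=\{e\in\mathcal K_E(a+u)\mid\lambda(e)=1\}$. Fix a small $\rho>0$, and let $\Sigma:=\{e\in E\mid\lambda(e)=1,\ \|e-d\|=\rho\}$. The functional $\mu$ is negative on the compact set $D(0)\cap\Sigma$, and $d$ is a limit of points of $D(0)\cap\operatorname{int}\mathcal K(a)$. Hence one of these points, $e^*$, satisfies $\|e^*-d\|<\rho$ and $\mu(e^*)>\mu(e)$ for all $e\in D(0)\cap\Sigma$. By (R2), for $u$ near $0$ and $\nu\in E^*$ near $\mu$,

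$$e^*\in\operatorname{int}\mathcal K(a+u),\qquad \nu(e^*)>\nu(e)\quad\text{for all }e\in D(u)\cap\Sigma.$$

By convexity, the last inequality holds for all $e\in D(u)$ with $\|e-d\|\ge\rho$. So $\nu$ attains its maximum over $D(u)$ on a compact face within distance $\rho$ of $d$. An extreme point of this face is extreme in $D(u)$, and thus generates an extreme ray of $\mathcal K_E(a+u)$.

The maximum value is continuous in $u$. It is upper semicontinuous because the graph of $\mathcal K$ is closed and the maximizers stay bounded. It is lower semicontinuous because each point of $D(u)$ can be moved slightly toward $e^*$, after which it belongs to $D(u')$ for all $u'$ near $u$.

*Step 3: two independent triples.* Since $\dim H\ge2$, we can choose $\nu_1,\nu_2$ near $\mu$ whose restrictions to $H$ are linearly independent. Use $(\nu_1,\nu_2)$ to identify a two-dimensional subspace of $H$ with $\mathbb R^2$. Apply Lemma 3.5 to the functions $h_j(u):=\max_{D(u)}\nu_j$. We obtain $u,u'\in H$ arbitrarily near $0$ and $r$ arbitrarily near $1$ such that

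$$\nu_1(u)+rh_1(u)>\nu_1(u')+rh_1(u'),\qquad \nu_2(u)+rh_2(u)<\nu_2(u')+rh_2(u'). \tag{3.3}$$

Let $e$ be an extreme maximizer of $\nu_1$ over $D(u)$, and let $e'$ be an extreme maximizer of $\nu_2$ over $D(u')$. Put

$$a_1:=a+u,\qquad b_1:=a_1+re,\qquad a_2:=a+u',\qquad b_2:=a_2+re'.$$

The triples $(p,a_j,b_j)$ belong to $\mathcal E$ and can be taken arbitrarily close to $(p,a,b)$.

If $a_2\le b_1$, then $(b_1-a_2)/r\in D(u')$, contradicting the first inequality in (3.3). In the same way, the second inequality gives $a_1\not\le b_2$. In particular $b_1\neq b_2$. Since $\lambda(b_1)=\lambda(b_2)$, these points are incomparable by (3.2). Finally, $p$ dominates neither of them. The two triples are independent, and Lemma 3.4 applies. □

### 3.3. The plane

In this subsection $\dim Y=2$, and we may assume that the norm is Euclidean. A convex cone having $d\neq0$ on its boundary lies in one of the two closed half-planes bounded by $\mathbb Rd$.

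**Lemma 3.6.** *Let $a,c,b$ be distinct points lying in this order on a line directed by $d$. Suppose that, for some $p$,*

$$p\ll a,\quad p\ll c,\quad p\not\le b,\qquad d\in\operatorname{int}\mathcal K(a),\quad d\notin\mathcal K(c),\quad \pm d\notin\mathcal K(b).$$

*Then an independent sequence exists.*

*Proof.* Choose affine coordinates with $b=(0,0)$, $d=(1,0)$, $a=(\alpha,0)$ and $c=(\gamma,0)$, where $\alpha<\gamma<0$. Write $\ell_{m,q}(x):=(x,mx+q)$. There are an open neighborhood $V$ of $b$, lying to the right of $c$, and an open square $Q$ centered at $0$ such that, for all $(m,q)\in Q$:

(i) $p\ll\ell_{m,q}(x)$ for all $x\in[\alpha,\gamma]$;

(ii) $(1,m)\in\operatorname{int}\mathcal K(\ell_{m,q}(\alpha))$ and $(1,m)\notin\mathcal K(\ell_{m,q}(\gamma))$;

(iii) $(0,q)\in V$, and each $z\in V$ satisfies $p\not\le z$ and $\pm(1,m)\notin\mathcal K(z)$.

By (ii) and connectedness, there is $y\in\ell_{m,q}([\alpha,\gamma])$ with $(1,m)\in\partial\mathcal K(y)$. Let $Q^+$ be the set of parameters for which $y$ can be chosen with $y+\mathcal K(y)$ on or above the line $\ell_{m,q}$. Define $Q^-$ in the same way with "below". These sets cover $Q$. By (R2) they are closed in $Q$, since interior vectors of a limit cone belong to the approximating cones. Hence one of them has an interior point. After a reflection, we may assume that $(m_0,q_0)\in\operatorname{int}Q^+$.

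Consider the strictly concave arc $z(s):=(s,q_0+m_0s-s^2)$. Its tangent at $z(s)$ has parameters $(m_0-2s,q_0+s^2)$, which belong to $Q^+$ for small $|s|$. Let $y(s)$ be a corresponding point on that tangent. By (i) and (iii), the triple $(p,y(s),z(s))$ is critical.

For small $s'\neq s$, the point $z(s')$ lies strictly below the tangent at $z(s)$, so $y(s)\not\le z(s')$. The chord from $z(s)$ to $z(s')$ has slope $m_0-s-s'$, so its endpoints are incomparable by (iii). Thus the triples are pairwise independent.

Choose $s_i\downarrow0$ such that $y(s_i)$ converges. By the closedness argument above, the limit is an admissible choice of $y(0)$. This gives an independent sequence. □

Call a pair $(y,z)$ *entering* if $z-y\notin\mathcal K(y)$ and $z-y\in\operatorname{int}\mathcal K(z)$. This is an open condition. If $z-y\in\partial\mathcal K(y)\cap\operatorname{int}\mathcal K(z)$, then an arbitrarily small change of $z$ makes the pair entering.

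**Lemma 3.7.** *If an entering pair exists, then an independent sequence exists.*

*Proof.* Let $N_0$ be the set of points $w$ for which some $d\in\partial\mathcal K(w)$ belongs to $\operatorname{int}\mathcal K(w+sd)$ for all small $s>0$. Put $N:=\operatorname{cl}N_0$.

If $(y,z)$ is entering and $d=z-y$, let $w$ be the last point of $[y,z]$ with $d\notin\operatorname{int}\mathcal K(w)$. Then $w\ne z$, and $d\in\mathcal K(w)$ by closedness. Hence

$$\text{for each entering pair, $[y,z]$ contains some $w\in N_0$ with } z-y\in\partial\mathcal K(w). \tag{3.4}$$

In particular, $N\ne\emptyset$. Conversely, every neighborhood of a point of $N$ contains an entering pair, by the observation preceding the lemma.

If $w\in N_0$ and $s>0$ is small, there are points $b$ arbitrarily near $w+2sd$ with $w\not\le b$. They satisfy $w\le w+sd\le b$. By Lemma 3.3, the set $\mathcal E:=\{(w,w,w)\mid w\in N\}$ is contained in $\operatorname{cl}\mathcal T$. By Lemma 3.4, it suffices to show that every small closed disc $B$ centered at a point of $N$ contains two incomparable points of $N$.

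Suppose that $N\cap B$ has no such points. By pointedness and (R2), if $B$ is small, there is a linear functional $\lambda$ with $\lambda(e)\ge\|e\|$ for all $e\in\mathcal K(y)$ and $y\in B$. Consequently,

$$|\lambda(w)-\lambda(w')|\ge\|w-w'\|\qquad(w,w'\in N\cap B). \tag{3.5}$$

For a unit vector $d$, consider the compact set $N_d:=\{w\in N\cap B\mid d\in\partial\mathcal K(w)\}$. Take an entering pair in $\operatorname{int}B$. Its small translates and rotations are entering too. By (3.4), there are $\delta>0$ and infinitely many unit vectors $d$ such that the orthogonal projection of $N_d$ onto $d^\perp$ contains an interval of length $\delta$.

By (3.5), this projection is a $1$-Lipschitz image of $\lambda(N_d)$. So $\lambda(N_d)$ has Lebesgue measure at least $\delta$ for infinitely many $d$. However, $\lambda$ is injective on $N\cap B$, and each point belongs to at most two of the sets $N_d$. This is impossible because $\lambda(B)$ is bounded. □

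*Proof of Theorem 3.2 for $\dim Y=2$.* By Lemma 3.7, we may assume that there is no entering pair. We distinguish two cases.

*Case 1: there are $a,q$ with $a\ll q\le a$.* Put $d:=q-a$. Then $-d\notin\mathcal K(a)$ and $-d\in\mathcal K(q)$. Let $p$ be the first point of $[a,q]$ with $-d\in\mathcal K(p)$. Then $p\neq a$ and $-d\in\partial\mathcal K(p)$, while $d\notin\mathcal K(p)$ by pointedness. Thus $\pm d\notin\mathcal K(y)$ for all $y\in(a,p)$ near $p$. Choose three such points $c,o,b$, in this order from $a$.

The points $a,c,o,b$ lie on a boundary ray of $p+\mathcal K(p)$ and differ from its vertex. Rotate them about $o$ through a small angle, in the sense that moves $a$ and $c$ into the interior of this cone. Then $b$ moves outside it. The conditions on the direction in Lemma 3.6 are open, so that lemma applies to the rotated points.

*Case 2: there are no such $a,q$.* By Lemma 3.3, there are $p\ll a\ll z$ with $p\not\le z$. After a small change of $z$, the line through $a$ and $z$ misses $p$. Put $d:=z-a$. Let $o$ be the last point of $[a,z]$ in $p+\mathcal K(p)$, and put $e:=o-p$. Then $e\in\partial\mathcal K(p)\setminus\{0\}$.

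Let $y\in(p,o]$. We have $e\notin\operatorname{int}\mathcal K(y)$, since otherwise an entering pair would exist. We also have $-e\notin\operatorname{int}\mathcal K(y)$, since otherwise $y\ll p\le y$. Hence, for every $y\in[p,o]$, the interior of $\mathcal K(y)$ lies on one side of $\mathbb Re$. By (R2) this side is locally constant, so it is constant on $[p,o]$.

The vector $a-p$ lies strictly on that side. The vector $d$, a positive multiple of $e-(a-p)$, lies strictly on the other. Therefore $d\notin\mathcal K(o)$. Moreover, $-d\notin\mathcal K(o)$, since otherwise $a\ll o\le a$. Choose $c$ just before $o$ and $b$ just after $o$ on $[a,z]$. All hypotheses of Lemma 3.6 hold, and the proof is complete. □

## 4. Existence of minimal solutions

We first turn a critical triple into a switch, in which small movements decide whether one point is dominated.

**Lemma 4.1.** *Let $(p,a,b)$ be critical, and let $U$ and $V$ be open balls centered at $a$ and $b$. There are $a^0,a^1\in U$ and $b^0,b^1\in V$ such that*

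$$p\ll a^0,a^1,\qquad a^1\ll b^0,b^1,\qquad\text{and none of } p,a^0,b^0\text{ dominates }b^1. \tag{4.1}$$

*Proof.* Shrink the balls so that $p\ll y$ for all $y\in U$ and $p\not\le z$ for all $z\in V$. We claim that there are $a^0,a^1\in U$ and $b^1\in V$ with $a^1\ll b^1$ and $a^0\not\le b^1$.

Otherwise, taking closures shows that $M:=V\cap(y+\mathcal K(y))$ does not depend on $y\in U$. Choose $\theta\in(0,1)$ with $z:=a+\theta(b-a)\in V$. Then $z\in M$. For all $y$ near $a$, it follows that

$$y+\theta^{-1}(z-y)=b-(\theta^{-1}-1)(y-a)\in M.$$

These points fill a neighborhood of $b$. This contradicts $b-a\in\partial\mathcal K(a)$ and proves the claim.

Finally, choose $w\notin\mathcal K(b^1)$ and put $b^0:=b^1-sw$ for a sufficiently small $s>0$. □

**Proposition 4.2.** *Let $T_i\to T_\infty$ be an independent sequence whose entries, including those of $T_\infty$, lie in an open set $W\subseteq Y$. Let $R$ be a closed reflexive relation on a separable metric space $S$. There is a $1$-Lipschitz map $F:S\to\mathcal C(Y)$, whose values are at most countable subsets of $W$, such that*

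$$x\,R\,x'\iff F(x)\preceq F(x'). \tag{4.2}$$

*Proof.* We may assume that $R\neq S\times S$, since otherwise a constant map works. The complement of $R$ is open and Lindelöf. So it is covered by a sequence of products $B(x_i,\rho_i)\times B(x_i',\rho_i)$ of open balls such that $B(x_i,2\rho_i)\times B(x_i',2\rho_i)$ misses $R$. Put

$$\alpha_i(x):=\min\{1,\max\{0,2-d_S(x,x_i)/\rho_i\}\},$$

and define $\beta_i$ in the same way with $x_i'$. These functions are $\rho_i^{-1}$-Lipschitz, and they have two properties:

(i) if $xRx'$, then $\alpha_i(x)\beta_i(x')=0$ for all $i$;

(ii) if $xRx'$ fails, then $\alpha_i(x)=\beta_i(x')=1$ for some $i$.

The set $\{T_j\mid i<j\le\infty\}$ is compact. Hence there is $\delta_i>0$ such that each triple within $\delta_i$ of $T_i$ is independent of each triple within $\delta_i$ of this set. We use the maximum norm on $Y^3$. Let $Q_i\subseteq W^3$ be an open ball about $T_i$ of radius at most $\min\{1/i,\delta_1,\dots,\delta_i\}$. Every element of $Q_i$ is then independent of $T_\infty$ and of every element of $Q_j$ for $j\ne i$.

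Each $Q_i$ contains a critical triple. By Lemma 4.1, we obtain points $p_i,a_i^0,a_i^1,b_i^0,b_i^1$ satisfying (4.1), with $(p_i,a_i^s,b_i^t)\in Q_i$ for $s,t\in\{0,1\}$ and with $\|a_i^0-a_i^1\|,\|b_i^0-b_i^1\|\le\rho_i$. Write $T_\infty=(p_\infty,a_\infty,b_\infty)$ and define

$$a_i(x):=a_i^1+\alpha_i(x)(a_i^0-a_i^1),\qquad b_i(x):=b_i^0+\beta_i(x)(b_i^1-b_i^0),$$

$$F(x):=\{p_\infty,a_\infty,b_\infty\}\cup\bigcup_{i\ge1}\{p_i,\ a_i(x),\ b_i(x),\ b_i^0\}. \tag{4.3}$$

The set $F(x)$ is compact because the balls $Q_i$ converge to $T_\infty$. The map $F$ is $1$-Lipschitz because every $a_i(\cdot)$ and $b_i(\cdot)$ is.

Suppose that $xRx'$. The points in (4.3) that do not depend on $x$ dominate themselves, and $p_i\le a_i(x')$ by convexity. By (i), either $\beta_i(x')=0$ or $\alpha_i(x)=0$. In the first case $b_i(x')=b_i^0\in F(x)$. In the second case $a_i(x)=a_i^1\le b_i(x')$. Thus $F(x)\preceq F(x')$.

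Suppose that $xRx'$ fails, and take $i$ as in (ii). Then $b_i^1\in F(x')$. Reflexivity and (i) give $\beta_i(x)=0$, so the $i$th block of $F(x)$ is $\{p_i,a_i^0,b_i^0\}$. By (4.1), no point of this block dominates $b_i^1$. By independence, no other point of $F(x)$ does. Thus $F(x)\not\preceq F(x')$. □

**Theorem 4.3.** *Let $\mathcal K$ satisfy (R) and fail to be transitive, and let $S$ be a separable metric space. A relation $R$ on $S$ has the form (4.2) with a Lipschitz map $F:S\to\mathcal C(Y)$ if and only if it is closed and reflexive.*

*Proof.* The relation $\preceq$ is closed and reflexive, which gives necessity. Sufficiency follows from Theorem 3.2 and Proposition 4.2. □

**Theorem 4.4.** *Let $\mathcal K$ satisfy (R), and let $S$ be a compact metric space with at least three points. The following statements are equivalent.*

(a) *$\mathcal K$ satisfies (1.1).*

(b) *(P) has a minimal solution for every continuous $F:S\to\mathcal C(Y)$.*

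(c) *(P) has a minimal solution for every Lipschitz $F:S\to\mathcal C(Y)$.*

(d) *Every family of three nonempty sets, each with at most five points, has a minimal element.*

*Proof.* [(a) ⇒ (b)] This is the classical argument. The relation $F(x)\preceq F(x')$ is a preorder on $S$ with closed lower sections. By compactness every chain has a lower bound, and Zorn's lemma applies.

The implications (b) ⇒ (c) and (a) ⇒ (d) are immediate. Now suppose that (a) fails, and read indices modulo $3$.

[(c) fails] Choose distinct $x_1,x_2,x_3\in S$. Let $S_i$ be the closed set of points that are at least as close to $x_i$ as to the other two. These sets cover $S$, and $x_i\in S_j$ only if $i=j$. Let $R$ be the union of the diagonal and the sets $\{x_i\}\times S_{i+1}$. If $x\in S_{i+1}$, then $x_iRx$ holds and $xRx_i$ does not. The map given by Theorem 4.3 therefore has no minimal solution.

[(d) fails] By Theorem 3.2, we have the switches constructed in the proof of Proposition 4.2. Using the first three, put

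$$A_i:=\{p_1,p_2,p_3,\ a^1_{i+1},\ b^1_i\}.$$

Then $A_i\preceq A_{i+1}$, while no point of $A_{i+1}$ dominates $b_i^1$. Hence $A_1\prec A_2\prec A_3\prec A_1$. □

The same threshold governs scalarization and computation.

**Corollary 4.5.** *Let $\mathcal K$ satisfy (R).*

(a) *Let $Y$ be separable. There is $G:\mathcal C(Y)\to\mathbb R$ with $G(A)<G(B)$ whenever $A\prec B$ if and only if (1.1) holds.*

(b) *If (1.1) fails, then the conclusion of [8, Theorem 4.3(a)] fails. That is, some problem has a minimal solution $\bar x$ for which no nonnegative $\preceq$-monotone functional on the values of $F$ vanishes exactly at those $F(x)$ with $F(x)\preceq F(\bar x)\preceq F(x)$.*

(c) *Consider deterministic algorithms that access $n$ compact sets only through questions "$A_i\preceq A_j$?". Under (1.1), a minimal element can be found with $n-1$ questions. Otherwise, for odd $n\ge3$, deciding whether one exists requires at least $n(n-1)/2$ questions in the worst case.*

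*Proof.* (a) Necessity follows from Theorem 4.4(d). Under (1.1), $A\preceq B$ is equivalent to the inclusion $\mathcal K(B)\subseteq\mathcal K(A)$ of closed sets. For a dense sequence $(z_j)$, take $G(A):=\sum_j2^{-j}\min\{1,\operatorname{dist}(z_j,\mathcal K(A))\}$.

(b) Realize the reflexive relation on $\{1,2,3\}$ whose other pairs are $(1,2)$, $(2,1)$ and $(3,2)$. The point $1$ is minimal. A nonnegative monotone functional that vanishes at $F(2)$ also vanishes at $F(3)$, although $F(3)\not\preceq F(1)$.

(c) Under (1.1), scan the sets and replace the current set $A$ by $A_j$ whenever $A_j\preceq A$. The final set is minimal.

Otherwise, fix a tournament on $n$ vertices in which every vertex has an incoming arc. For $i\ne j$, answer "yes" only when $(i,j)$ is the last arc of the tournament into $j$ to be asked. Suppose that some arc has not been asked. Declaring all unasked arcs absent gives a relation with a minimal element, and declaring them all present gives one without. Both agree with the answers, and both are realized by Theorem 4.3. □

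**Example 4.6.** In $\mathbb R^2$, let

$$\mathcal K(y):=\{d\mid d_2\ge c(y_2)|d_1|\},\qquad c(t):=2-\frac{t}{1+|t|}.$$

All the cones lie in $\{d\mid d_2\ge|d_1|\}$, so every nonempty compact set has a nondominated point. Put $p_i=(10i,0)$, $a_i=(10i+1,2)$ and $b_i=(10i+4,6)$ for $i=1,2,3$. Then $p_i\le a_i\le b_i$ and $p_i\not\le b_i$, and the three triples are pairwise independent. The sets $\{p_1,p_2,p_3,a_{i+1},b_i\}$, with indices modulo $3$, form a strict cycle.

**Example 4.7.** Neither pointedness nor continuity can be omitted from Theorem 4.4.

(a) Let $u(y):=y_2-\sqrt{1+y_1^2}$ and $\mathcal K(y):=\{d\mid\nabla u(y)\cdot d\ge0\}$. All of (R) holds except pointedness. The structure is not transitive, since $(0,0)\le(1,0)\le(-1,-1)$ and $(0,0)\not\le(-1,-1)$. By concavity, $u(y)\le u(z)$ implies that $y$ dominates $z$. So a value of $F$ containing a minimizer of $u$ over $\bigcup_xF(x)$ is minimal, and statement (b) of the theorem holds.

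(b) As in [8, Section 6], let $\mathcal K(y):=\mathbb R^2_+$ for $y\neq0$, and let $\mathcal K(0)$ be a strictly larger closed, convex, pointed cone. This structure is not transitive. If $0\in A$, then $\mathcal K(A)$ contains every point dominated by one of its points. A strict cycle therefore cannot include such a set $A$. It cannot consist of sets avoiding $0$ either, since these are compared by a fixed cone. Hence statement (d) of the theorem holds.

**Remark 4.8.** Suppose that $\mathcal K$ satisfies (R) and equals a fixed cone $C$ outside a bounded set. If (1.1) holds, distant points of $y+\mathcal K(y)$ give $C\subseteq\mathcal K(y)$, and distant points of $y-C$ give $\mathcal K(y)\subseteq C$. Thus every nonconstant $\mathcal K$ of this kind has the universality property of Theorem 4.3.

## 5. Generic pointwise well-posedness

In addition to (R), we assume in this section that $Y$ is a Banach space and that there is a unit vector $k^0\in\operatorname{int}\bigcap_{y\in Y}\mathcal K(y)$. Using the Gerstewitz functional [5], define

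$$\xi(y,d):=\min\{t\in\mathbb R\mid d+tk^0\in\mathcal K(y)\},\qquad \psi(A,B):=\max_{b\in B}\min_{a\in A}\xi(a,b-a).$$

We have $\xi(y,d)<t$ if and only if $d+tk^0\in\operatorname{int}\mathcal K(y)$. By (R2), $\xi$ is continuous, and hence $\psi$ is continuous on $\mathcal C(Y)^2$. Moreover,

$$A\preceq B+tk^0\iff\psi(A,B)\le t,\qquad \psi(A,B+tk^0)=\psi(A,B)-t,\qquad\psi(A,A)\le0.$$

The scalarizing functional of [8] is $\varphi_{k^0}=\max\{\psi,0\}$. As in [8, Definition 5.3 and Proposition 5.5], problem (P) is *well-posed at* $\bar x$ if $\varphi_{k^0}(F(x_j),F(\bar x))\to0$ implies $x_j\to\bar x$. Such a point is a strictly minimal solution.

We call $\mathcal K$ *acyclic* if there is no cycle $y_1\ll y_2\ll\dots\ll y_m\ll y_1$. This holds, for instance, if all the cones lie in one closed half-space. Part (a) of the next lemma is the Bergstrom–Walker theorem [1, 14].

**Lemma 5.1.** *Let $\mathcal K$ be acyclic.*

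(a) *Each $M\in\mathcal C(Y)$ contains a point $\bar y$ such that no $y\in M$ satisfies $y\ll\bar y$.*

(b) *Each nonempty compact family $\mathcal A\subseteq\mathcal C(Y)$ contains a set $\bar A$ with $\psi(A,\bar A)\ge0$ for all $A\in\mathcal A$.*

(c) *If $\psi(A,B)<0$, then $A\prec B$.*

*Proof.* If (a) fails, finitely many of the open sets $\{z\mid y\ll z\}$, $y\in M$, cover $M$, and their vertices contain a cycle. For (b), apply (a) to the compact union of $\mathcal A$ and choose $\bar A\ni\bar y$. For (c), suppose that $B\preceq A$. For small $t>0$, both $\psi(A+tk^0,B)$ and $\psi(B,A+tk^0)$ are negative. This contradicts (b) for the family $\{A+tk^0,B\}$. □

Let $S$ be a complete metric space with at least two points. Let $\mathcal F$ be the space of continuous maps $S\to\mathcal C(Y)$ whose range is relatively compact in $\mathcal C(Y)$. It is complete in the uniform metric. For $Y=\mathbb R^m$, it consists of all bounded continuous maps.

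**Theorem 5.2.** *Under the assumptions of this section, the following statements are equivalent.*

(a) *$\mathcal K$ is acyclic.*

(b) *For all $F$ in a dense $G_\delta$ subset of $\mathcal F$, problem (P) has a minimal solution and is well-posed at every minimal solution.*

(c) *For all $F$ in a dense subset of $\mathcal F$, problem (P) has a strictly minimal solution.*

*Proof.* Clearly (b) implies (c). If $A$ is the set of points of a cycle, then $\psi(A,A)<0$. Every $F$ near the constant map $A$ then satisfies $F(x)\preceq F(x')$ for all $x,x'$. Thus (c) implies (a).

For (a) ⇒ (b), we follow the usual Baire category scheme with bump perturbations, as in [2]. Put $v_F(x):=\inf_{x'\in S}\psi(F(x'),F(x))$. Let $\mathcal O_n$ be the set of $F\in\mathcal F$ for which there is $\eta>0$ such that

$$v_F(x)>-\eta,\quad\psi(F(x'),F(x))<\eta\quad\Longrightarrow\quad d_S(x,x')\le1/n. \tag{5.1}$$

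If $F_j\to F$, then $\psi(F_j(x'),F_j(x))\to\psi(F(x'),F(x))$ uniformly, because the range of $F$ is relatively compact. Hence $\mathcal O_n$ is open.

*Step 1: every $F\in\bigcap_n\mathcal O_n$ has the properties in (b).* By (5.1), the problem is well-posed at each $\bar x$ with $v_F(\bar x)\ge0$. By Lemma 5.1(c), every minimal solution is such a point.

To find one, let $\mathcal A$ be the closure of the range of $F$. Take $\bar A$ from Lemma 5.1(b), and choose $x_j$ with $F(x_j)\to\bar A$. Then $\liminf v_F(x_j)\ge0$ and $\psi(F(x_i),F(x_j))\to\psi(\bar A,\bar A)\le0$ as $i,j\to\infty$. By (5.1), $(x_j)$ is a Cauchy sequence. Its limit $\bar x$ satisfies $v_F(\bar x)\ge0$, so it is a strictly minimal solution.

*Step 2: $\mathcal O_n$ is dense.* Fix $F\in\mathcal F$ and $\varepsilon>0$, and again let $\mathcal A$ be the closure of the range. Since $\psi(A-tk^0,A)\le-t$, compactness gives distinct $x_1,\dots,x_N\in S$ with the following property:

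$$\text{for each }A\in\mathcal A\text{ there is }i\text{ with }\psi(F(x_i)-tk^0,A)<0\text{ for all }t\in[\varepsilon,2\varepsilon]. \tag{5.2}$$

Define $\theta^r:S\to[0,1]^N$ by $\theta_i^r(x):=\max\{0,1-d_S(x,x_i)/r\}$. The hyperspace of a compact metric space is compact. So, along some sequence $r_j\downarrow0$, the closures of the sets $\{(F(x),\theta^{r_j}(x))\mid x\in S\}$ converge to a compact set $Z\subseteq\mathcal A\times[0,1]^N$.

If $(A,\theta)\in Z$, then at most one coordinate of $\theta$ is positive, and $\theta_i>0$ implies $A=F(x_i)$. Also, $z_i:=(F(x_i),e_i)\in Z$, where $e_i$ is the $i$th unit vector. For $h\in(\varepsilon,2\varepsilon)^N$, put

$$P_h(A,\theta):=A-\langle h,\theta\rangle k^0,\qquad m_i(h):=\min\{\psi(P_h(A,\theta),F(x_i))\mid(A,\theta)\in Z,\ \theta_i=0\}.$$

The function $m_i$ is continuous, or identically $+\infty$ if the set is empty. It does not depend on $h_i$. Thus the zero set of $h_i+m_i(h)$ is closed and nowhere dense, and we can fix $h$ with

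$$h_i+m_i(h)\neq0\qquad(i=1,\dots,N). \tag{5.3}$$

For large $j$, the map $F_j(x):=P_h(F(x),\theta^{r_j}(x))$ is within $2\varepsilon$ of $F$. We claim that $F_j\in\mathcal O_n$ for all large $j$. Otherwise, along a subsequence, there are $u_j,u_j'\in S$ with

$$d_S(u_j,u_j')>1/n,\qquad v_{F_j}(u_j)>-1/j,\qquad\psi(F_j(u_j'),F_j(u_j))<1/j.$$

We may assume that $(F(u_j),\theta^{r_j}(u_j))\to z=(A,\theta)$ and $(F(u_j'),\theta^{r_j}(u_j'))\to z'=(A',\theta')$, with $z,z'\in Z$. Passing to the limit gives

$$\psi(P_h(w),P_h(z))\ge0\quad\text{for all }w\in Z,\text{ with equality for }w=z'. \tag{5.4}$$

By (5.2), $\theta\ne0$. So $\theta_i>0$ for exactly one $i$. Taking $w=z_i$ in (5.4) shows that $\theta_i=1$, that is, $z=z_i$. In particular $u_j\to x_i$, and therefore $\theta_i'=0$. Now (5.4) says that $h_i+m_i(h)=0$, contradicting (5.3).

Baire's theorem completes the proof. □

Even for acyclic structures, unsolvable problems can occur arbitrarily near every problem.

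**Proposition 5.3.** *Under the assumptions of this section, let $\mathcal K$ be acyclic, and suppose that $\le$ is not transitive on any nonempty open subset of $Y$. Let $S$ be a closed convex subset of a Banach space with more than one point. Then the maps without a minimal solution are dense in $\mathcal F$.*

*Proof.* By Lemma 3.3, $(w,w,w)\in\operatorname{cl}\mathcal T$ for every $w\in Y$. Since $\dim Y\ge2$ and $\mathcal K(w)$ is closed and pointed, there is $d$ with $\pm d\notin\mathcal K(w)$. For large $j$, the points $w+d/j$ are incomparable with each other and with $w$. Thus every nonempty open set contains an independent sequence. By Proposition 4.2 and the relation used for Theorem 4.4(c), it contains the values of a Lipschitz problem on $[0,1]$ without a minimal solution.

Fix $F\in\mathcal F$ and $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that the closed $\delta$-ball about $\varepsilon k^0$ lies in the interior of every cone. Choose distinct $x_1,\dots,x_N$ whose values $A_i:=F(x_i)$ form a $\delta$-net for the range, and put $C_i:=A_i-\varepsilon k^0$. Every compact set $B$ within $\delta$ of $A_i$ satisfies $\psi(C_i,B)<0$.

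Let $\bar y_i\in C_i$ be as in Lemma 5.1(a). For $t>0$, the point $\bar y_i-tk^0$ lies outside the closed set $\mathcal K(C_i)$. Hence there is a nonempty open set within $\delta$ of $\bar y_i$ that misses $\mathcal K(C_i)$. Let $G_i:[0,1]\to\mathcal C(Y)$ be an unsolvable Lipschitz problem with values in that set. Define a continuous path by

$$\Gamma_i(s):=\begin{cases}A_i\cup\big((1-s)\bar y_i+sG_i(0)+\varepsilon k^0\big),&0\le s\le1,\\ \big(C_i\cup G_i(0)\big)+(2-s)\varepsilon k^0,&1\le s\le2,\\ C_i\cup G_i(s-2),&2\le s\le3.\end{cases}$$

On $[2,3]$, the sets compare exactly as the values of $G_i$ do, so none of them is minimal. For $s<2$, we have $\psi(\Gamma_i(2),\Gamma_i(s))<0$. Likewise, every value $B$ of $F$ satisfies $\psi(\Gamma_i(2),B)<0$ for some $i$.

Choose $r>0$ so small that the closed balls of radius $2r$ about the $x_i$ are disjoint, $F$ stays within $\varepsilon$ of $A_i$ on the $i$th ball, and $S$ contains a point at distance $r$ from each $x_i$. On the $i$th ball, with $t:=\|x-x_i\|/r$, put

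$$\tilde F(x):=\begin{cases}\Gamma_i(3-3t),&t\le1,\\ F\big(x_i+(t-1)(x-x_i)\big),&1\le t\le2.\end{cases}$$

Put $\tilde F:=F$ elsewhere. Then $\tilde F\in\mathcal F$ is within $3\varepsilon$ of $F$. Its range consists of all the sets $\Gamma_i(s)$ and some values of $F$. By Lemma 5.1(c), it has no minimal solution. □

The structure in Example 4.6 satisfies these hypotheses, because every point belongs to the set $N_0$ in the proof of Lemma 3.7. For this structure and $S$ as in Proposition 5.3, the generic problem is solvable and well-posed at all its solutions, while unsolvable problems are dense.

## 6. Application to uncertain optimization

Let $\mathcal U\subseteq\mathbb R^N$ be a nonempty compact set of scenarios, and let $f:S\times\mathcal U\to Y$ be continuous. Following [8, Definition 6.1], a decision is *optimistic* if it is a minimal solution of (P) for the outcome sets $F(x)=f(x,\mathcal U)$.

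**Corollary 6.1.** *Let $\mathcal K$ satisfy (R).*

(a) *If (1.1) holds, every such problem on a nonempty compact metric space has an optimistic solution.*

(b) *If (1.1) fails, some problem with three decisions and five scenarios has no optimistic solution. Moreover, every closed reflexive relation on a separable metric space is induced by the outcome sets of a continuous $f$ with a countable compact scenario set in $\mathbb R$.*

*Proof.* The map $x\mapsto f(x,\mathcal U)$ is continuous, so (a) follows from the proof of (a) ⇒ (b) in Theorem 4.4. The first assertion of (b) follows from Theorem 4.4(d).

For the second, take $\mathcal U:=\{0,2,4,6\}+(\{0\}\cup\{1/i\mid i\ge1\})$. Let $f(x,\cdot)$ take the values $p_i$, $a_i(x)$, $b_i(x)$, $b_i^0$ from (4.3) at $1/i$, $2+1/i$, $4+1/i$, $6+1/i$, respectively. These four sequences converge uniformly in $x$. Using their limits at $0,2,4,6$ gives a continuous $f$ with $f(x,\mathcal U)=F(x)$. □

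## 7. Conclusion

For continuous structures of closed, convex, pointed cones with nonempty interior, transitivity is exactly the condition under which all continuous compact-valued problems on compact metric spaces are solvable. Without it, the variable lower set less relation realizes every closed reflexive relation on a separable metric space. Under the additional assumptions of Section 5, acyclicity is exactly the condition for generic solvability together with well-posedness.

The unsolvable problems constructed here have nonconvex values. We do not determine the corresponding criterion for convex-valued objectives, for cones with empty interior, or for the relation in which the cone is attached to the dominated point.
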